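# The Rate–Distortion Limit of Hierarchical Federated Aggregation with Gaussian Updates and Large Fan-In

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical federated learning (HFL), correlated model updates must cross several links, each of which delivers a limited number of bits before its deadline. This paper determines the best possible aggregation accuracy, at all link rates, when every aggregator has many children. The setting is one upward pass on a balanced tree with $L$ layers. Updates are Gaussian, with nested random effects scaled so that each layer contributes a fixed share of the variance. If every aggregator has at least $k$ children, the smallest normalized mean squared error over all codes and all model dimensions equals an explicit recursion, up to $O(k^{-1/8})$. When only the clients hold data and their updates are independent, the fraction of variance retained at rates $R_1,\dots,R_L$ tends to $\max_{0<f\le1}f\prod_\ell(1-e^{-2R_\ell/f})$. In that model, with any fan-in of at least two and a common rate $R\ge1/L$, the fraction is $(1+o(1))\min\{1,2R/\ln L\}$ as $L\to\infty$. Both converses rest on a central limit theorem for sub-Gaussian vectors whose error per coordinate does not depend on the dimension.

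**Keywords:** Parameter Aggregation, Federated Learning, Rate–Distortion Theory, Central Limit Theorem.

## 1. Introduction

Federated learning trains a shared model by averaging updates computed where the data reside [1]. Large systems place regional servers between the clients and the central server [2]. Chen, Zhou and Zhou [3] identify two difficulties in this architecture. The data of different nodes are associated along the hierarchy, and transmissions may miss their deadline. Their regional servers hold data of their own and switch aggregation rules according to the measured delay, and they suggest extending the design to any number of layers.

Behind this design lies a question that does not depend on the rule chosen: given the associations and the deadlines, how accurately can a hierarchy aggregate at all? A link carrying $c$ nats per second, with a deadline of $\tau$ seconds, gives a model with $n$ parameters the rate $R=c\tau/n$. The question is therefore a rate–distortion problem on a tree.

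Two issues make it difficult.

1. An aggregator receives codewords, and a sum of codewords can be much easier to compress than a Gaussian vector. Forwarding and lattice codes exploit this.
2. One expects the sum of many messages to be nearly Gaussian. However, the usual central limit theorems for discrete vectors need more summands than dimensions. Models have far more parameters than an aggregator has children, and the rate–distortion function lets $n\to\infty$ on a fixed network.

This paper overcomes both issues. Its main contributions are as follows.

- We prove that a normalized sum of $k$ independent $1$-sub-Gaussian vectors in $\mathbb R^n$ is within Wasserstein distance $5\sqrt n\,k^{-1/8}$ of a Gaussian, for every $n$ (Theorem 1).
- We determine the minimum error of one aggregation pass up to $O(k^{-1/8})$, uniformly in the rates, for Gaussian updates with nested effects on a balanced tree of fan-in at least $k$ (Theorem 2). The converse holds for every code in every dimension.
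- For independent clients and aggregators without data, we obtain a closed form (Corollary 1). In that model, with a common rate $R\ge1/L$, we also find the sharp dependence on depth at every fan-in of at least two (Theorem 3).

Section 2 reviews related work. Section 3 describes the framework and the aggregation method. Section 4 proves the main results, Section 5 evaluates them, and Section 6 concludes.

## 2. Related Work

With a single layer, aggregation is closely related to the Gaussian CEO problem [4]. Zhang et al. [5] use this connection to obtain limits for federated learning.

For several layers, Draper and Wornell [6] give schemes in which each node decodes, combines and recompresses. Cuff, Su and El Gamal [7] study a sum of two Gaussian sources over two hops. They show that forwarding can beat recompression, and they bound the sum rate within one bit when the relay's source has the larger variance. Lattice codes offer further gains for linear functions [8].

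Closest to our problem is the work of Yang, Grover and Kar [9], who treat independent Gaussian sources on a tree. Their bounds meet as the distortion tends to zero. Their converse subtracts, at each node, a term proportional to the incoming error divided by the variance of that node's own contribution. It therefore becomes uninformative at fixed rates with many clients, or when aggregators hold no data. The cut-set bound still applies there, but it does not register any loss from depth. Our achievable scheme is recompression as in [6, 7, 9], combined with time sharing. The new part is the matching converse.

Jain, Koehler, Liu and Mossel [10] show that bounded messages lose information in reconstruction on trees, because a scalar score is driven towards a Gaussian law. We follow this idea for vectors of unrestricted dimension. Barnes, Han and Özgür [11] bound the Fisher information of a message through its sub-Gaussian score. A logarithmic cost of depth is known for streaming computation [12], which corresponds to a path.

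The Wasserstein central limit theorems in [13, 14, 15] give an error per coordinate of about $\sqrt{n/k}$ for general vectors of length $\sqrt n$. The bound in [16] is dimension-free per coordinate, but it needs a Poincaré inequality, which nontrivial discrete laws do not satisfy. Our proofs also use the interpolation of Otto and Villani [17], Stam's combination of scores [18], and conditioning on weak side information in the spirit of [19].

## 3. A Hierarchical Aggregation Framework

Logarithms are natural. For a random vector $X\in\mathbb R^n$, write $\|X\|^2=\mathbb E|X|^2/n$. Let $W$ denote the quadratic Wasserstein distance divided by $\sqrt n$.

### 3.1. The description of the model

There are $L$ layers below the central server. Layer 1 consists of the clients. A node in layer $\ell\ge2$ has $k_\ell$ children and $N_\ell=k_2\cdots k_\ell$ clients below it, and $N_1=1$. The server has any number of children in layer $L$.

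Fix parameters $s_\ell,a_\ell\ge0$ with $a_1>0$. A node $v$ in layer $\ell$ has an unobserved effect $\Theta_v\sim\mathcal N(0,s_\ell I/N_\ell)$. If $a_\ell>0$, it also holds the update

$$X_v=h+\sum_{u}\Theta_u+\xi_v,\qquad \xi_v\sim\mathcal N\big(0,I/(a_\ell N_\ell)\big),\tag{1}$$

where $u$ runs over $v$ and its ancestors below the server. If $a_\ell=0$, it holds no data. All effects and noises are independent. The effects express the hierarchical association, and the scaling keeps every layer relevant as the tree grows.

The common shift $h\in\mathbb R^n$ is zero unless stated otherwise. The target $\bar X$ is the precision-weighted average of all updates, that is, the minimum-variance unbiased estimate of $h$. When only clients hold data, $\bar X$ is their plain average.

In a *code*, each node $v$ in layer $\ell$ sends its parent one message $M_v$ with at most $e^{nR_\ell}$ possible values. The message is an arbitrary measurable function of the node's update and its children's messages. The server outputs $\hat X$. For $R=(R_1,\dots,R_L)$, define

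$$D^*(R)=\inf_{n}\ \inf_{\text{codes}}\ \|\bar X-\hat X\|^2/\|\bar X\|^2 .$$

Randomization does not lower this value, since one can fix the best seed. Quantization, sparsification, forwarding, binning and ignoring some children are all allowed.

The answer will be expressed through

$$\psi_\ell(x)=\frac{a_\ell+x}{1+s_\ell(a_\ell+x)},$$

which is increasing, concave and 1-Lipschitz on $[0,\infty)$. Starting from $H_0=\Lambda_0=0$, put $H_\ell=\psi_\ell(H_{\ell-1})$ and

$$F_\ell(r_1,\dots,r_\ell)=(1-e^{-2r_\ell})\,\psi_\ell\big(\Lambda_{\ell-1}(r_1,\dots,r_{\ell-1})\big),\qquad \Lambda_\ell=\operatorname{conc}F_\ell .\tag{2}$$

Here $\operatorname{conc}$ is the least concave majorant on $[0,\infty)^\ell$. We have $0\le\Lambda_\ell\le H_\ell\le a_1+\dots+a_\ell$. Being concave and nonnegative on the orthant, $\Lambda_\ell$ is nondecreasing.

The *subtree model* of a layer-$\ell$ node $v$ is (1) restricted to its subtree, with the effects above $v$ deleted. In this model the best estimate of $h+\Theta_v$ has precision $N_\ell(a_\ell+H_{\ell-1})$ by induction, so the best estimate of $h$ has precision $N_\ell H_\ell$. Let $G_v$ be the score of the subtree's updates with respect to $h$ at $h=0$, divided by $\sqrt{N_\ell}$. It is a multiple of that estimate, and $G_v\sim\mathcal N(0,H_\ell I)$.

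The score of a statistic is the conditional expectation of the full score. Hence

$$U_v=\mathbb E[G_v\mid M_v],\qquad J_v=\operatorname{Cov}U_v\preceq H_\ell I$$

are the normalized score and Fisher matrix of $M_v$. The layer-$L$ subtrees are independent, so the optimal decoder has normalized error

$$1-\operatorname*{avg}_{v\text{ in layer }L}\ \frac{\operatorname{tr}J_v}{nH_L}.\tag{3}$$

### 3.2. A rate-adaptive aggregation method

A *design* assigns a rate $r_v\ge0$ to every node. Algorithm 1 describes its action on one coordinate. Quantization is represented by Gaussian noise, which the proof of Theorem 2 replaces by finite messages.

**Algorithm 1.** Aggregation at a node $v$ in layer $\ell$

*Input:* the update $X_v$, if any, and the children's outputs $Y_c$ with their precision parameters $j_c$.

1. Average these values, with weight $a_\ell$ on $X_v$ and weight $j_c/k_\ell$ on $Y_c$. Call the normalized average $V_v$.
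2. Put $\gamma_v=\psi_\ell(\operatorname{avg}_c j_c)$, where the average is zero at a client.
3. If $\gamma_vr_v=0$, send nothing and put $j_v=0$.
4. Otherwise output $Y_v=V_v+\mathcal N(0,q_v)$, where $q_v=\operatorname{Var}V_v/(e^{2r_v}-1)$. Put $j_v=(1/\gamma_v+N_\ell q_v)^{-1}$.

The numbers $j_v$ depend only on the design, so they need not be transmitted. Siblings and coordinates may use different designs. This freedom produces the concave majorants in (2).

## 4. The Analysis of Aggregation Error

Theorem 2 uses the following assumptions.

**Assumption 1 (Fan-in).** $k_\ell\ge k\ge2$ for $2\le\ell\le L$.

**Assumption 2 (Bounded parameters).** $a_\ell,s_\ell\le A$ for all $\ell$.

In this section, constants in $O(\cdot)$ depend only on $L$ and $A$. They do not depend on the dimension, the rates or the code.

### 4.1. A dimension-free central limit theorem

Call $U$ *$\sigma$-sub-Gaussian* if $\mathbb Ee^{\langle x,U\rangle}\le e^{\sigma^2|x|^2/2}$ for all $x$. Such a vector is centered and has covariance at most $\sigma^2I$. By Jensen's inequality, every conditional expectation of an $\mathcal N(0,\sigma^2I)$ vector is $\sigma$-sub-Gaussian.

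If $U$ is 1-sub-Gaussian and $O$ is any observation, then

$$\mathbb E\big|\mathbb E[U\mid O]\big|^2\le2I(U;O).\tag{4}$$

Indeed, by the Donsker–Varadhan inequality, a conditional law with mean $\mu$ has relative entropy at least $\langle\mu,\mu\rangle-|\mu|^2/2$ from the law of $U$.

**Theorem 1.** *Let $U_1,\dots,U_k$ be independent $\sigma$-sub-Gaussian vectors in $\mathbb R^n$. Let $T=k^{-1/2}\sum_cU_c$ and $C=\operatorname{Cov}T$. Then*

$$W\big(T,\mathcal N(0,C)\big)\le5\sigma k^{-1/8}.$$

**Proof.** We show that a slightly smoothed version of $T$ has an almost linear score. Take $\sigma=1$ and $\varepsilon=k^{-1/4}$. With fresh independent standard Gaussian vectors $Z,Z_1',\dots,Z_k'$, define

$$Z_c=\varepsilon Z+\sqrt{1-\varepsilon^2}\,Z_c',\qquad Y_c=\sqrt\varepsilon\,U_c+Z_c,\qquad Y=T+\sqrt\varepsilon\,Z .$$

Let $\mu_c=\mathbb E[U_c\mid Y_c]$ and $\mu=k^{-1/2}\sum_c\mu_c$. Since $I(U_c;Y_c)\le n\varepsilon/2$, inequality (4) gives $\|\mu_c\|^2\le\varepsilon$.

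*Step 1: replacing $T$ by $\mu$.* For each $c$,

$$Y=k^{-1/2}\sum_{c'\ne c}U_{c'}+\sqrt\varepsilon\,\big(\varepsilon Y_c+(Z-\varepsilon Z_c)\big).$$

The vector $Z-\varepsilon Z_c$ and the $U_{c'}$ with $c'\ne c$ are jointly independent of $(U_c,Y_c)$. Thus $\mathbb E[U_c-\mu_c\mid Y]=0$, and

$$\mathbb E[T\mid Y]=\mathbb E[\mu\mid Y].\tag{5}$$

*Step 2: $\mu$ is almost linear in $Z$.* The $\mu_c$ are independent given $Z$, so $\|\mu-\mathbb E[\mu\mid Z]\|^2\le\varepsilon$.

Expand $\mathbb E[\mu_c\mid Z_c]$ in Hermite polynomials. The constant term vanishes. Using $Z_c=Y_c-\sqrt\varepsilon U_c$, the linear coefficient is

$$\mathbb E[\mu_cZ_c^\top]=\sqrt\varepsilon\,K_c,\qquad K_c=\operatorname{Cov}U_c-\operatorname{Cov}\mu_c\succeq0 .$$

Passing to $\mathbb E[\mu_c\mid Z]$ multiplies the component of degree $j$ by $\varepsilon^j$. Therefore

$$\big\|\mathbb E[\mu_c\mid Z]-\varepsilon^{3/2}K_cZ\big\|\le\varepsilon^2\|\mu_c\|\le\varepsilon^{5/2}.$$

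Put $K=\operatorname{avg}_cK_c$. Summing over $c$ and using $\sqrt k=\varepsilon^{-2}$ gives $\|\mathbb E[\mu\mid Z]-\varepsilon^{-1/2}KZ\|\le\sqrt\varepsilon$. The two errors are orthogonal, so

$$\|\mu-\varepsilon^{-1/2}KZ\|^2\le2\varepsilon .\tag{6}$$

*Step 3: the score of $Y$.* Let $p$ be the density of $Y$, and let $\Gamma=K+\varepsilon I$. Since $\nabla\ln p(Y)=-\varepsilon^{-1/2}\mathbb E[Z\mid Y]$,

$$Y+\Gamma\nabla\ln p(Y)=\mathbb E[T-\varepsilon^{-1/2}KZ\mid Y].$$

By (5) and (6), this vector has norm at most $\sqrt{2\varepsilon}$.

*Step 4: transport.* Let $Y_t=e^{-t}Y+\sqrt{1-e^{-2t}}\,G$, with $G\sim\mathcal N(0,\Gamma)$ independent. Its density solves $\partial_tp_t=\operatorname{div}\big(p_t\,(y+\Gamma\nabla\ln p_t)\big)$. Its score has the two representations

$$\nabla\ln p_t(Y_t)=e^{t}\,\mathbb E[\nabla\ln p(Y)\mid Y_t]=-(1-e^{-2t})^{-1/2}\,\Gamma^{-1}\mathbb E[G\mid Y_t].$$

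Combining them with weights $e^{-2t}$ and $1-e^{-2t}$ yields

$$Y_t+\Gamma\nabla\ln p_t(Y_t)=e^{-t}\,\mathbb E[Y+\Gamma\nabla\ln p(Y)\mid Y_t].$$

Along a solution of the continuity equation, Wasserstein distance is at most the time integral of the $L^2$ norm of the velocity [20, Theorem 8.3.1]. Hence $W(Y,\mathcal N(0,\Gamma))\le\sqrt{2\varepsilon}$.

Finally, $W(T,Y)\le\sqrt\varepsilon$. Both $\Gamma-K$ and $C-K$ are positive semidefinite with trace at most $n\varepsilon$, so $W(\mathcal N(0,\Gamma),\mathcal N(0,C))\le2\sqrt\varepsilon$. The total is $(3+\sqrt2)\sqrt\varepsilon\le5k^{-1/8}$. ∎

### 4.2. Feasible information matrices

A code may favor some directions over others, so the converse must track matrices. For positive semidefinite $B$ and $B'$, let $b(B,B')=W(\mathcal N(0,B),\mathcal N(0,B'))$. We use three facts.

- $b^2$ is jointly convex, as one sees by adding scaled independent couplings.
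- $b(\operatorname{Cov}U,\operatorname{Cov}U')\le\|U-U'\|$, as one sees by taking a Gaussian pair with the same joint covariance.
- $b(B,B')^2\le\|B-B'\|_F/\sqrt n$. This follows from the Powers–Størmer inequality $\|B^{1/2}-B'^{1/2}\|_F^2\le\operatorname{tr}|B-B'|$ [21].

Let $\mathcal K_\ell$ consist of all $x\in[0,\infty)^n$ for which there are $r^1,\dots,r^n\in[0,\infty)^\ell$ with

$$x_i\le\Lambda_\ell(r^i),\qquad \operatorname{avg}_i r^i\le(R_1,\dots,R_\ell).$$

Let $\mathcal F_\ell$ be the set of positive semidefinite matrices whose eigenvalue vector lies in $\mathcal K_\ell$, with $\mathcal F_0=\{0\}$. Put $d_\ell(J)=\inf_{B\in\mathcal F_\ell}b(J,B)$.

**Lemma 1.**

*(a) $\mathcal F_\ell$ is convex, and $\operatorname{tr}B/n\le\Lambda_\ell(R_1,\dots,R_\ell)$ for $B\in\mathcal F_\ell$.*

*(b) $d_\ell^2$ is convex, and $0\preceq J\preceq J'$ implies $d_\ell(J)\le d_\ell(J')$.*

*(c) Let $B\in\mathcal F_{\ell-1}$, $\kappa\ge1$, and $V\sim\mathcal N(0,\Gamma)$ with $\Gamma\preceq\kappa\,\psi_\ell(B)$. If $M$ takes at most $e^{nR_\ell}$ values, then $\operatorname{Cov}\mathbb E[V\mid M]\in\kappa\mathcal F_\ell$.*

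**Proof.** The set $\mathcal K_\ell$ is convex, invariant under permutations, and closed under decreasing a coordinate. It therefore contains every nonnegative vector weakly majorized by one of its members. We use two classical inequalities for positive semidefinite matrices with sorted eigenvalues [22]. The spectrum of a sum is majorized by the sum of the spectra (Ky Fan). The spectrum of a product is weakly majorized by the entrywise product of the spectra (Horn).

(a) Convexity follows from Ky Fan's inequality. The trace bound follows from the concavity and monotonicity of $\Lambda_\ell$.

(b) Convexity follows from (a) and the convexity of $b^2$. If $J\preceq J'$, then $J=SJ'S^\top$ for the contraction $S=J^{1/2}(J'^{1/2})^{+}$. For $B\in\mathcal F_\ell$, the eigenvalues of $SBS^\top$ are at most those of $B$, so $SBS^\top\in\mathcal F_\ell$. Moreover $b(J,SBS^\top)\le b(J',B)$.

(c) Write $V=\Gamma^{1/2}Z$ with $Z$ standard, and let $Q=\operatorname{Cov}\mathbb E[Z\mid M]$. The Gaussian maximum entropy bound gives $nR_\ell\ge I(Z;M)\ge-\frac12\ln\det(I-Q)$. So the sorted eigenvalues of $Q$ are $1-e^{-2\rho_i}$ with $\operatorname{avg}_i\rho_i\le R_\ell$.

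The sorted eigenvalues of $\Gamma$ are at most $\kappa\psi_\ell(\Lambda_{\ell-1}(r^i))$, where the $r^i$ certify $B\in\mathcal F_{\ell-1}$. The entrywise products are thus at most $\kappa F_\ell(r^i,\rho_i)$, and they form a vector in $\kappa\mathcal K_\ell$. Horn's inequality gives $\Gamma^{1/2}Q\Gamma^{1/2}\in\kappa\mathcal F_\ell$. ∎

### 4.3. The minimum aggregation error

**Theorem 2.** *In the model of Section 3.1, under Assumptions 1 and 2, for all $R\in[0,\infty)^L$,*

$$\Lambda_L(R)-O(k^{-1})\ \le\ H_L\big(1-D^*(R)\big)\ \le\ \Lambda_L(R)+O(k^{-1/8}).$$

**Proof of the converse.** We prove by induction on $\ell$, for all values of $A$ at once, that every code in a layer-$\ell$ subtree model satisfies

$$d_\ell(J_v)=O(k^{-1/8}).\tag{7}$$

Since $\sqrt{\operatorname{tr}J/n}\le\sqrt{\operatorname{tr}B/n}+b(J,B)$, the right-hand inequality then follows from Lemma 1(a) and (3).

For $\ell=1$, Lemma 1(c) with $V=G_v$ and $B=0$ gives $d_1(J_v)=0$. Let $\ell\ge2$ and write $a=a_\ell$, $s=s_\ell$. We may assume $k\ge256$, because $d_\ell(J_v)\le\sqrt{H_\ell}$ always.

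*Step 1: conditioning on the regional effect.* Let $\theta=\sqrt{N_\ell}\,\Theta_v\sim\mathcal N(0,sI)$. Given $\theta$, the children's subtrees are independent subtree models with shift $\Theta_v$. Let $U_c$ and $J_c(\theta)$ be the normalized score and Fisher matrix of $M_c$ at that shift. Given $\theta$, the $U_c$ are independent and $\sqrt{H_{\ell-1}}$-sub-Gaussian.

The score of all inputs of $v$ with respect to $\theta$ is

$$T=\sqrt a\,Z_v+k_\ell^{-1/2}\sum_cU_c,$$

where $Z_v$ is the standardized $\xi_v$ and the first term is absent if $a=0$. With $C(\theta)=\operatorname{avg}_cJ_c(\theta)$, Theorem 1 gives

$$W\big(\operatorname{law}(T\mid\theta),\ \mathcal N(0,aI+C(\theta))\big)=O(k^{-1/8}).\tag{8}$$

For each message value $x$,

$$\nabla_\theta\mathbb P(M_v=x\mid\theta)=\mathbb E[T\,\mathbf 1\{M_v=x\}\mid\theta].\tag{9}$$

Shifting $h$ has the same effect as shifting $\theta$ by $\sqrt{N_\ell}\,h$. Averaging (9) over $\theta$ therefore gives $U_v=\mathbb E[T\mid M_v]$.

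*Step 2: removing the dependence of the covariance on $\theta$.* Put $\alpha=k^{-1/8}\le1/2$. In the subtree of a child $c$, split each noise as $\xi_w=\xi_w'+\xi_w''$, with independent parts carrying the fractions $\alpha$ and $1-\alpha$ of its variance.

For an array $y=(y_w)$, consider the subtree model with noises $\xi_w''$, in which each encoder $w$ first adds $y_w$ to its update. Let $\tilde J_c(y)$ be the resulting normalized Fisher matrix. This is a code for the parameters $a_j/(1-\alpha)$ and $s_j$, which are at most $2A$.

By induction in (2), this change of parameters multiplies $\Lambda_{\ell-1}$ by at most $1/(1-\alpha)$. Rescaling a bounded matrix by $1-\alpha$ moves it by $O(\alpha)$ in the distance $b$. The induction hypothesis thus gives, for every $y$,

$$d_{\ell-1}(\tilde J_c(y))=O(k^{-1/8}),\qquad \tilde J_c(y)\preceq2H_{\ell-1}I .\tag{10}$$

Revealing the $\xi'_w$ can only increase Fisher information. Hence

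$$C(\theta)\preceq C^+(\theta):=\operatorname{avg}_c\mathbb E\big[\tilde J_c\big((\Theta_v+\xi_w')_w\big)\mid\theta\big].$$

Now draw $m=\lceil\sqrt k\rceil$ independent uniform children $c_i$. For each, draw an array $y^i=(\Theta_v+\xi'_w)_w$ using fresh copies of the $\xi_w'$. Let $\pi=(c_i,y^i)_{i\le m}$. Given $\theta$, it is independent of the actual updates.

The matrix $\hat C=\operatorname{avg}_i\tilde J_{c_i}(y^i)$ is a function of $\pi$, and its mean given $\theta$ is $C^+(\theta)$. By (10), $\mathbb E\|\hat C-C^+(\theta)\|_F^2=O(n/m)$, so $\mathbb E\,b(\hat C,C^+(\theta))^2=O(k^{-1/4})$. By (10) and Lemma 1(b), $d_{\ell-1}(\hat C)=O(k^{-1/8})$. Choosing from a countable dense subset of $\mathcal F_{\ell-1}$, we obtain a measurable $B=B(\pi)\in\mathcal F_{\ell-1}$ with

$$\mathbb E\,b(C^+(\theta),B)^2=O(k^{-1/4}).\tag{11}$$

The variable $\pi$ reveals little about $\theta$. Each array is a Gaussian observation of $\theta$ with precision $(a_1+\dots+a_{\ell-1})/(\alpha k_\ell)$. So, given $\pi$, the vector $\theta'=\theta-\mathbb E[\theta\mid\pi]$ has law $\mathcal N(0,s'I)$, where

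$$s'=s/\kappa,\qquad \kappa=1+\frac{sm(a_1+\dots+a_{\ell-1})}{\alpha k_\ell}=1+O(k^{-3/8}).$$

*Step 3: comparison with a Gaussian source.* Given all variables so far, draw $G'\sim\mathcal N(0,C^+(\theta)-C(\theta))$. Put $P=aI+B$. By (8) and (11), optimal coupling conditional on $(\theta,\pi)$ provides a vector $\hat G$ with

$$\operatorname{law}(\hat G\mid\theta,\pi)=\mathcal N(0,P),\qquad \|T+G'-\hat G\|=O(k^{-1/8}).$$

Given $\pi$, the vectors $\hat G$ and $\theta'$ are independent. Consequently

$$V=(I+s'P)^{-1}(P\theta'+\hat G)$$

is, given $\pi$, centered Gaussian with covariance $P(I+s'P)^{-1}\preceq\kappa\psi_\ell(B)$. Let $\hat U=\mathbb E[V\mid M_v,\pi]$. Applying Lemma 1(c) for each $\pi$, and then averaging by Lemma 1(a), shows that $\operatorname{Cov}\hat U\in\kappa\mathcal F_\ell$.

Let $U^+=\mathbb E[T\mid M_v,\pi]$. Gaussian integration by parts in (9) gives $\mathbb E[\theta'\mid M_v,\pi]=s'U^+$. Also $\mathbb E[G'\mid M_v,\pi]=0$. Therefore

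$$U^+=\mathbb E\big[(I+s'P)^{-1}(P\theta'+T+G')\mid M_v,\pi\big].$$

Since $(I+s'P)^{-1}$ is a contraction, $\|U^+-\hat U\|=O(k^{-1/8})$. It follows that $d_\ell(\operatorname{Cov}U^+)=O(k^{-1/8})$. Finally $U_v=\mathbb E[U^+\mid M_v]$, so $J_v\preceq\operatorname{Cov}U^+$. Lemma 1(b) yields (7).

**Proof of achievability.** *Step 1: one design.* Let $\phi_v$ be $h$ plus the effects strictly above $v$. By induction, the values $V_v$ and $Y_v$ in Algorithm 1 equal $\phi_v$ plus noise generated inside the subtree. The noise variances are $1/(N_\ell\gamma_v)$ and $1/(N_\ell j_v)$, respectively. Also $I(V_v;Y_v)=r_v$.

With $\beta=(\sum_ja_j)(\sum_js_j)/k$, we have $\operatorname{Var}V_v\le(1+\beta)/(N_\ell\gamma_v)$. Thus

$$j_v\ge\gamma_v(1-e^{-2r_v})/(1+\beta).\tag{12}$$

*Step 2: mixing designs.* We claim that for each $r\in[0,\infty)^\ell$, some design on a layer-$\ell$ subtree has layerwise average rates at most $r$ and $j_v\ge F_\ell(r)-O(1/k)$. For $\ell=1$ this is (12).

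For $\ell\ge2$, Carathéodory's theorem gives at most $\ell+1$ points $r^i$ and probabilities $p_i$ with mean $(r_1,\dots,r_{\ell-1})$ and

$$\sum_ip_iF_{\ell-1}(r^i)\ge\Lambda_{\ell-1}(r_1,\dots,r_{\ell-1})-1/k .$$

Give $\lfloor p_ik_\ell\rfloor$ children the design for $r^i$, and silence the remaining subtrees. Then $\operatorname{avg}_cj_c\ge\Lambda_{\ell-1}-O(1/k)$, and (12) proves the claim.

At layer $L$, mix designs in the same way across coordinates. Use all images of each design under the automorphisms of the subtree equally often. Every link in layer $\ell$ then has average rate at most $R_\ell$. The normalized Fisher information $j_v$, averaged over coordinates, is at least $\Lambda_L(R)-O(1/k)$.

*Step 3: finite messages.* We simulate each Gaussian channel by rejection sampling, as in [23]. Lower the positive rates by an arbitrarily small amount. For a link with $R_\ell>0$, choose $R'$ strictly between its average rate and $R_\ell$.

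Its endpoints share $\lfloor e^{nR_\ell}\rfloor$ independent draws from the law of the output vector $Y_v$. The sender scans them, accepts $y$ with probability $\min\{1,e^{\imath(V_v;y)-nR'}\}$, and sends the first accepted index. Here $\imath$ is the information density. The accepted draw has density proportional to $\min\{p(y\mid V_v),e^{nR'}p(y)\}$.

By the law of large numbers, $\mathbb P(\imath(V_v;Y_v)>nR')\to0$ as $n\to\infty$. So some draw is accepted with probability tending to one, and the channel is simulated with vanishing total variation error. Replacing the links one at a time from the top gives the same conclusion for the whole network.

Project the server's linear estimate onto a ball whose radius is a large multiple of $\sqrt n$. The normalized squared errors are then uniformly integrable, so the mean squared error carries over. Fixing the random seeds and using (3) completes the proof. ∎

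## 5. Performance Evaluation

This section evaluates the limit analytically. The *independent model* is the case $a_1=1$ with all other $a_\ell$ and all $s_\ell$ equal to zero. There $H_L=1$.

### 5.1. Performance under different link rates

**Corollary 1.** *In the independent model, under Assumption 1 and for fixed $L$,*

$$1-D^*(R)=\max_{0<f\le1}\ f\prod_{\ell=1}^L\big(1-e^{-2R_\ell/f}\big)+O(k^{-1/8}).$$

**Proof.** Let $\Pi(r)=\prod_\ell(1-e^{-2r_\ell})$. By induction, fixing the last coordinate shows that every concave majorant of $\Pi$ majorizes $F_L$. Hence $\Lambda_L=\operatorname{conc}\Pi$, which is at least the displayed maximum. If some $R_\ell=0$, both vanish.

Otherwise let $f$ attain the maximum. Put $r=R/f$, $\lambda=\nabla\Pi(r)$ and $\Phi(x)=\Pi(x)-\langle\lambda,x\rangle$. Optimality of $f$ gives $\Phi(r)\ge0$, with equality if $f<1$. It suffices to show that $r$ maximizes $\Phi$, since then $\Lambda_L(R)\le\Phi(r)+\langle\lambda,R\rangle=f\,\Pi(r)$.

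The function $\Phi$ is nonpositive on the boundary of the orthant and tends to $-\infty$ at infinity. At an interior critical point $x$ with $\Pi(x)=z$, we have $e^{2x_\ell}=1+2z/\lambda_\ell$. Consequently

$$\chi(z):=\ln z+\sum_\ell\ln\Big(1+\frac{\lambda_\ell}{2z}\Big)=0,\qquad \Phi(x)=\Psi(z):=z-\sum_\ell\frac{\lambda_\ell}2\ln\Big(1+\frac{2z}{\lambda_\ell}\Big).$$

Since $\Psi$ is strictly convex and $\Psi(0)=0$, the set $\{z>0:\Psi(z)\ge0\}$ is a half-line on which $\Psi'>0$. Direct differentiation gives $z\chi'(z)=\Psi'(z)$, so $\chi$ has at most one zero there. Thus $r$ is the only critical point with $\Phi\ge0$, and it is a global maximizer. ∎

It is therefore asymptotically optimal to keep one common subset of the coordinates and to requantize it at every layer. For a common rate $R$ and $L\ge2$, the best fraction is $f=\min\{1,R/\rho_L\}$, where $\rho_L>0$ solves $e^{2\rho}=1+2L\rho$. Table 1 compares the limit with the cut-set bound $1-e^{-2R}$.

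**Table 1.** Retained fraction of variance in the independent model as $k\to\infty$

| $L$ | Bits per parameter | Cut-set bound | Keeping all coordinates | Optimum | Best $f$ |
|---|---|---|---|---|---|
| 2 | 0.5 | 0.500 | 0.250 | 0.282 | 0.55 |
| 2 | 1 | 0.750 | 0.563 | 0.563 | 1 |
| 3 | 0.5 | 0.500 | 0.125 | 0.224 | 0.36 |
| 3 | 1 | 0.750 | 0.422 | 0.449 | 0.73 |
| 3 | 2 | 0.938 | 0.824 | 0.824 | 1 |

Some error term is unavoidable at finite fan-in. If $L=2$ and $R_2\ge k_2R_1>0$, forwarding retains $1-e^{-2R_1}$, which strictly exceeds the limiting formula.

### 5.2. Estimation of the common gradient

Theorem 2 also gives the first-order solution of a multi-layer CEO problem, in which the prior uncertainty is comparable to the sampling error.

**Corollary 2.** *Suppose Assumptions 1 and 2 hold and the server has at least $k$ children. Let $N$ be the total number of clients, and let $h\sim\mathcal N(0,sI/N)$ independently, with $0<s\le A$. Then*

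$$\inf_{n,\text{ codes}}N\|h-\hat h\|^2=\frac1{1/s+\Lambda_L(R)}+O(k^{-1/8}).$$

**Proof.** Treat the server as a node of layer $L+1$, with effect $h$, no data, and a rate large enough to forward all its inputs. Integration by parts in (9) shows that $N$ times its minimum error is $s-s^2\operatorname{tr}J/n$. The function $\psi_{L+1}\circ\Lambda_L$ is concave, so $\Lambda_{L+1}$ lies between $(1-e^{-2R_{L+1}})\psi_{L+1}(\Lambda_L)$ and $\psi_{L+1}(\Lambda_L)$. Apply Theorem 2 and let $R_{L+1}\to\infty$. ∎

### 5.3. Performance under increasing depth

The last result does not need a large fan-in.

**Theorem 3.** *In the independent model, let all $k_\ell\ge2$ and let every link have rate $R\ge1/L$. As $L\to\infty$, uniformly in $R$ and the fan-ins,*

$$1-D^*=\Big(1+O\Big(\frac{\ln\ln L}{\ln L}\Big)\Big)\min\Big\{1,\frac{2R}{\ln L}\Big\}.$$

**Proof.** For achievability, use the rate $r=\frac12\ln(L\ln L)$ on every link, on a fraction $\min\{1,R/r\}$ of the coordinates. Here $\beta=0$ in (12), so these coordinates retain $(1-e^{-2r})^L\ge1-1/\ln L$. Finite messages are obtained as in Theorem 2.

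For the converse, let $e_\ell$ be the average of $\|U_v\|^2$ over layer $\ell$. By (3), the code retains at most $e_L\le1$. By (4), $e_1\le2R$.

Take $v$ in layer $\ell+w$, and let $T$ be the sum of $U_u$ over its descendants $u$ in layer $\ell$, divided by the square root of their number. Then $U_v=\mathbb E[T\mid M_v]$. So the average of $\|T-U_v\|^2$ over such $v$ is $e_\ell-e_{\ell+w}$. In particular, $e_\ell$ is nonincreasing.

Choose $w=\lceil8\log_2L\rceil$. Among $\lfloor(L-1)/w\rfloor$ consecutive windows, one satisfies $e_\ell-e_{\ell+w}=O(R\ln L/L)$. In this window $T$ has at least $L^8$ summands. By Theorem 1, it can be coupled to $G\sim\mathcal N(0,C)$ with $C=\operatorname{Cov}T\preceq I$ and $\|G-T\|\le5/L$. Since $R\ge1/L$, the average of $\|G-U_v\|^2$ is $O(R\ln L/L)$.

For an independent standard Gaussian $Z$ and $t>0$,

$$\frac1{2n}\ln\det\Big(I+\frac Ct\Big)=\frac1nI(G;G+\sqrt tZ)\le R+\frac1nI(G;G+\sqrt tZ\mid M_v)\le R+\frac{\|G-U_v\|^2}{2t}.$$

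By concavity, $\ln(1+x/t)\ge x\ln(1+1/t)$ for $x\in[0,1]$. Averaging over $v$ gives

$$e_\ell\ln(1+1/t)\le2R+O\big(R\ln L/(Lt)\big).$$

With $t=(\ln L)^2/L$, we obtain

$$e_L\le e_\ell\le\frac{2R\,(1+O(1/\ln L))}{\ln L-2\ln\ln L}.$$

Together with $e_L\le1$, this proves the theorem. ∎

Thus retaining a fixed fraction $\eta\in(0,1)$ of the variance through $L$ layers takes $(\eta/2+o(1))\log_2L$ bits per parameter on each link. The cut-set bound requires only a constant.

## 6. Conclusion

This paper determined the rate–distortion limit of one pass of hierarchical aggregation with large fan-in, for Gaussian updates with nested associations on a balanced tree. In this limit no code, in any dimension, improves on averaging, requantizing and time sharing. For independent clients, the paper also gave the sharp cost of depth at every fan-in of at least two. The exponent $1/8$ is not claimed to be optimal. The exact function at small fan-in, and the value of feedback within a round, are not determined here.
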